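# Newton's method for the quadratic knapsack problem over symmetric cones and polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cominetti, Mascarenhas and Silva showed that the dual Newton method for the continuous quadratic knapsack problem cannot cycle when each variable has a single bound, although it can cycle on a box. We ask which other sets can replace the orthant. Every symmetric cone can, including the semidefinite cone with an indefinite constraint matrix. Whenever a multiplier exists, the method converges from every start using full Newton steps, except for at most one explicit step at a zero derivative. For a nonzero right hand side we prove a global superlinear rate, sharp up to constants, which depends on a condition number but not on the dimension or the start. Among polyhedra of dimension at least three, cycles of length two are impossible exactly for the translates of obtuse cones, and the same guarantees hold on these cones.

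**Keywords:** continuous quadratic knapsack, semismooth Newton, semidefinite projection, Stieltjes matrices

**Mathematics Subject Classification MSC2020:** 65K05, 90C20, 90C22, 49M15

## 1 Introduction

This paper studies Newton's method for the problem

$$\min_x\ \tfrac12\|x\|^2-\langle a,x\rangle\quad\text{s.t.}\quad \langle b,x\rangle=r,\quad x\in C, \tag{1}$$

where $C$ is a nonempty closed convex subset of a Euclidean space $E$, $a,b\in E$ and $r\in\mathbb R$. When $C$ is a box and the inner product is diagonal, (1) is the *continuous quadratic knapsack problem*. That case can be solved by median search [2], variable fixing [14], secant steps [6] or dynamic thresholds [16].

Cominetti, Mascarenhas and Silva [3] applied Newton's method to the scalar dual equation. They found that on an orthant no safeguard is needed, even when $b$ has entries of both signs and the equation is neither convex nor concave. On a box the iteration may cycle. Their proof adds up slopes coordinate by coordinate, which raises the question of whether separability is essential. For which sets $C$ does Newton's method need no safeguard?

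We give three results. The first is that no safeguard is needed on any symmetric cone, provided a multiplier exists (Theorem 4.1). This covers the projection onto $\{X\succeq0:\operatorname{tr}(BX)=r\}$ for an arbitrary symmetric matrix $B$.

The second is a classification of polyhedra of dimension at least three (Theorem 5.3). Either the method cycles on some instance, or $C$ is a translate of a cone whose edges, modulo its lineality space, make no acute angle. In particular, the diagonal Hessian in the result of [3] for $x\ge0$ can be replaced by a positive definite matrix exactly when its off-diagonal entries are nonpositive.

The third is a complexity bound on all these cones (Theorem 3.5). Suppose that $r\neq0$ and that (1) has a solution $x^*$, and put

$$\chi=\frac{\|b\|\,(\|a\|+\|x^*\|)}{|r|}\ge1,\qquad \tau=\ln(5\chi).$$

From any starting point, the method attains relative accuracy $\epsilon$ within

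$$O\!\left(\tau+\frac{\ln(1/\epsilon)}{\ln\big(2+\ln(1/\epsilon)/\tau\big)}\right) \tag{2}$$

iterations. The bound is sharp up to a constant factor. To our knowledge it is new even on the orthant when $b$ has mixed signs. All results assume exact arithmetic.

Section 2 derives the dual equation. Section 3 analyzes the method when the dual function is a sum of monotone convex and concave parts. Sections 4 and 5 treat symmetric cones and polyhedra, and Section 6 compares the results with earlier work.

## 2 A dual reformulation

Let $P_C$ denote the projection onto $C$. Dualizing the linear constraint gives the minimizer $x(\lambda)=P_C(a+\lambda b)$ and the equation

$$\varphi(\lambda):=\langle b,x(\lambda)\rangle=r. \tag{3}$$

If $\lambda^*$ solves (3), then $x^*=x(\lambda^*)$ solves (1). Projections are firmly nonexpansive, so

$$\|x(\lambda)-x(\lambda')\|^2\le(\lambda-\lambda')\big(\varphi(\lambda)-\varphi(\lambda')\big). \tag{4}$$

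Thus $\varphi$ is nondecreasing, and it is Lipschitz with constant $L=\|b\|^2$.

We say that $\varphi$ *splits* if $\varphi=f+g$ on $\mathbb R$, where $f$ is convex, $g$ is concave, and both are nondecreasing. On the orthant, $f$ collects the terms with $b_i>0$ and $g$ those with $b_i<0$.

Until the end of Section 4, $C$ is a cone. By Moreau's decomposition, $\|x(\lambda)\|$ is the distance from $a+\lambda b$ to the polar cone. It is therefore convex in $\lambda$, and

$$\frac{d}{d\lambda}\|x(\lambda)\|^2=2\varphi(\lambda),\qquad \|x(\lambda)\|^2=\langle a,x(\lambda)\rangle+\lambda\varphi(\lambda). \tag{5}$$

**Lemma 2.1** *If $\sigma$ is a one-sided derivative of $\varphi$ at $\lambda$, then*

$$|\varphi(\lambda)|\le\|x(\lambda)\|\sqrt\sigma,\qquad |\varphi(\lambda)-\lambda\sigma|\le\|a\|\sqrt\sigma .$$

*Proof.* By (4), the corresponding one-sided difference quotients of $x(\cdot)$ have a cluster point $v$ with $\|v\|^2\le\sigma$. The two identities in (5) give $\langle x(\lambda),v\rangle=\varphi(\lambda)$ and $\langle a,v\rangle=\varphi(\lambda)-\lambda\sigma$. Now apply the Cauchy–Schwarz inequality. □

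Replacing $(b,r)$ by $(-b,-r)$ if necessary, we assume $r\ge0$. If $r>0$, problem (1) is feasible exactly when $P_Cb\ne0$. In that case we define

$$\bar\lambda=\frac{r+\|a\|\|b\|}{\|P_Cb\|^2}.$$

Nonexpansiveness gives $\varphi(\bar\lambda)\ge\langle b,P_C(\bar\lambda b)\rangle-\|a\|\|b\|=r$. On the other hand, (5) gives $\varphi(\lambda)\le\|a\|^2/(4|\lambda|)$ for $\lambda<0$. Hence (3) has a solution whenever $r>0$ and (1) is feasible.

## 3 Newton's method when the dual function splits

Throughout this section, $C$ is a cone, $\varphi$ splits, and (3) has a solution $\lambda^*$. We call $\lambda$ a *left* point if $\varphi(\lambda)<r$, and a *right* point if $\varphi(\lambda)>r$.

**Algorithm 1 – Newton's method on a cone**

1. If $\varphi(\lambda_k)=r$, return $x(\lambda_k)$.
2. Let $\sigma_k=\varphi'_+(\lambda_k)$ at a left point and $\sigma_k=\varphi'_-(\lambda_k)$ at a right point.
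3. If $\sigma_k>0$, let $\lambda_{k+1}=\lambda_k-(\varphi(\lambda_k)-r)/\sigma_k$. Otherwise let $\lambda_{k+1}=\bar\lambda$.
4. Increase $k$ and repeat.

This is the method of [3], except that a zero slope sends the iterate to $\bar\lambda$ instead of the nearest breakpoint. By Lemma 2.1, a zero slope requires $\varphi(\lambda_k)=0<r$, so $\bar\lambda$ is defined whenever it is needed.

Let $p$ and $q$ be the derivatives of $f$ and $g$, taken from the left at right points and from the right elsewhere. Both take values in $[0,L]$, $p$ is nondecreasing, and $q$ is nonincreasing. We write

$$p_k=p(\lambda_k),\quad q_k=q(\lambda_k),\quad h_k=\varphi(\lambda_k)-r,\quad \ell_k=|\lambda_{k+1}-\lambda_k|.$$

Then $\sigma_k=p_k+q_k$. Every Newton step satisfies $|h_k|=\sigma_k\ell_k\le L\ell_k$ and

$$h_{k+1}=\int_{\lambda_k}^{\lambda_{k+1}}(p-p_k)+\int_{\lambda_k}^{\lambda_{k+1}}(q-q_k). \tag{6}$$

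Whatever the direction of the step, the first integral is nonnegative and the second is nonpositive. Passing to the equation $-\varphi(-\lambda)=-r$ exchanges left with right and $p$ with $q$. We use this symmetry freely for Newton steps.

**Lemma 3.1** *Each iterate is larger than all earlier left iterates and smaller than all earlier right iterates. A zero slope can occur only before the first right iterate, and no left iterate follows it.*

*Proof.* For a left point $\alpha$ and a right point $\beta$ we claim that

$$\varphi(\beta)-\varphi(\alpha)<\big(\varphi'_+(\alpha)+\varphi'_-(\beta)\big)(\beta-\alpha). \tag{7}$$

The weak inequality follows from $p+q\le p(\beta)+q(\alpha)$ on $(\alpha,\beta)$. Equality would force $p(\alpha)=q(\beta)=0$, with $p$ and $q$ constant on $(\alpha,\beta)$. Since $p$ is right continuous at $\alpha$ and $q$ is left continuous at $\beta$, both constants would vanish. This contradicts $\varphi(\alpha)<\varphi(\beta)$.

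We now argue by induction. Every step moves in the direction of the solution set, so only the earlier iterates on the opposite side need to be checked. Let $\lambda_k$ be a right point, and let $\lambda_j$ be the last left iterate before it. Then $\lambda_j<\lambda_k\le\lambda_{j+1}$, so $\sigma_j(\lambda_k-\lambda_j)\le-h_j$, even if $\sigma_j=0$. By (7), $\sigma_k(\lambda_k-\lambda_j)>h_k$, which means that $\lambda_{k+1}>\lambda_j$. The symmetric argument applies to a left iterate that comes after some right iterate, and also shows that its slope is positive.

Finally, if $\sigma_k=0$, then $h_{k+1}\ge0$ and $q=0$ on $[\lambda_k,\infty)$. By (6), all later residuals are nonnegative. □

Call step $k$ a *crossing* if $h_kh_{k+1}<0$. By Lemma 3.1, a crossing satisfies $\ell_{k+1}<\ell_k$. This alone gives no rate, since the iterates might stay close to a cycle for a long time. The next lemma controls such oscillations.

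**Lemma 3.2** *If $\lambda_k,\lambda_{k+2}$ are left points and $\lambda_{k+1},\lambda_{k+3}$ are right points, then*

$$|h_{k+3}|\le(p_{k+4}-p_{k+2})\,\ell_k .$$

*With left and right exchanged, the same inequality holds with $q$ in place of $p$.*

*Proof.* Take $k=0$. By Lemma 3.1, all four steps are Newton steps, and $\lambda_0<\lambda_2<\lambda_4<\lambda_3<\lambda_1$. Put

$$u=\lambda_2-\lambda_0,\quad v=\lambda_4-\lambda_2,\quad w=\lambda_3-\lambda_4,\quad J=\int_{\lambda_2}^{\lambda_3}(p_3-p).$$

For $i=0$ and $i=2$, (6) gives

$$p_{i+1}(\lambda_{i+1}-\lambda_{i+2})\le h_{i+1}\le\int_{\lambda_i}^{\lambda_{i+1}}(p-p_i).$$

The case $i=0$ yields

$$J\le\int_{\lambda_2}^{\lambda_1}(p_1-p)\le\int_{\lambda_0}^{\lambda_2}p\le p_2u,$$

and the case $i=2$ yields $J+p_2w\le(p_3-p_2)v$. Since $J\ge(p_3-p_4)v$, we obtain

$$(p_3-p_4)v\le p_2u,\qquad p_2w\le(p_4-p_2)v.$$

Together these imply $(p_3-p_4)w\le(p_4-p_2)u$. Therefore

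$$h_3\le\int_{\lambda_2}^{\lambda_3}(p-p_2)\le(p_4-p_2)(v+w)+(p_3-p_4)w\le(p_4-p_2)(u+v+w).$$

It remains to note that $u+v+w\le\ell_0$. □

**Lemma 3.3** *Let $\mu>0$ and $T\ge2\ln(1+L/\mu)$, and let $m\ge4T$ be an integer. If $k\ge j+4m$ and $\sigma_j,\dots,\sigma_k\ge\mu$, then $\ell_k\le(4T/m)^m\ell_j$.*

*Proof.* Let $\alpha_i$ and $\beta_i$ be the last left and right points among $\lambda_0,\dots,\lambda_i$. If there is none, use $-\infty$ or $+\infty$ respectively, and extend $p,q$ by their limits. Define

$$V_i=p(\beta_i)-p(\alpha_i),\qquad W_i=q(\alpha_i)-q(\beta_i),\qquad \Phi_i=(\mu+V_i)(\mu+W_i).$$

These sequences are nonincreasing, and $\mu^2\le\Phi_i\le(\mu+L)^2$.

Suppose that $\lambda_i$ and $\lambda_{i+1}$ are both right points. By (6), $h_{i+1}\le(V_i-V_{i+1})\ell_i$. Also $\sigma_{i+1}\ge\max(\mu,V_{i+1})\ge(\mu+V_{i+1})/2$. Hence

$$\ell_{i+1}\le2(\Phi_i/\Phi_{i+1}-1)\,\ell_i .$$

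Suppose instead that steps $i,\dots,i+3$ are crossings and that $\lambda_i$ is a left point. Lemma 3.2 gives $h_{i+3}\le(V_{i+3}-V_{i+4})\ell_i$, while $\sigma_{i+3}\ge\max(\mu,V_{i+4})$. Hence

$$\ell_{i+4}\le\ell_{i+3}\le2(\Phi_i/\Phi_{i+4}-1)\,\ell_i .$$

Both estimates also hold with the sides exchanged, by using $W$.

Divide the steps $j,\dots,k-1$ into consecutive blocks, ending each block at its first noncrossing step or after four crossings. There are $N\ge m$ complete blocks, followed by at most three crossings. Crossings do not increase $\ell$, so a block leading from $\lambda_i$ to $\lambda_{i'}$ multiplies $\ell$ by at most $2(e^t-1)\le2te^t$, where $t=\ln(\Phi_i/\Phi_{i'})$. These numbers $t$ sum to at most $T$. The arithmetic–geometric mean inequality gives

$$\ell_k/\ell_j\le e^T(2T/N)^N\le(4T/N)^N\le(4T/m)^m.\qquad\square$$

**Theorem 3.4** *Suppose that $C$ is a cone, $\varphi$ splits and (3) is solvable. From every $\lambda_0$, Algorithm 1 stops at a solution of (3) or converges to one.*

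*Proof.* If the iterates eventually stay on one side, they are eventually monotone and bounded, and $|h_k|\le L\ell_k\to0$.

Otherwise there are crossings in both directions, and by Lemma 3.1 there is no zero slope. A crossing from the right requires $q(\gamma)>0$ for some $\gamma>\lambda^*$, since otherwise $\varphi$ is convex on $[\lambda^*,\infty)$. All left iterates then have slope at least $q(\gamma)$. By symmetry, the slopes at right iterates are also bounded away from zero. Lemma 3.3 gives $\sum\ell_k<\infty$, so the iterates converge and $h_k\to0$. □

The conic structure lets us remove both the lower bound on the slopes and the dependence on the start.

**Theorem 3.5** *Suppose that $C$ is a cone, $\varphi$ splits, $r>0$ and (1) is feasible. For every $\lambda_0$, every integer $m\ge20\tau$ and every iterate with $k\ge9m$,*

$$\max\left\{\frac{|\varphi(\lambda_k)-r|}{r},\ \frac{\|x(\lambda_k)-x^*\|}{\|x^*\|}\right\}\le\left(\frac{20\tau}{m}\right)^m .$$

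*In particular, the bound (2) holds.*

*Proof.* Put $D=\|a\|+\|x^*\|$, $R=D^2/r$ and $\mu=r/(16R)$, so that $D\sqrt\mu=r/4$. By (5), every solution of (3) is at most $R$.

*Step 1: location of the iterates.* Every one-sided derivative $\sigma$ of $\varphi$ at a point $\lambda$ satisfies

$$\|x^*\|\sqrt\sigma\ge\min(\varphi(\lambda),r). \tag{8}$$

Indeed, where $\varphi>0$, the function $\|x(\lambda)\|$ is increasing and convex, with derivative $\varphi(\lambda)/\|x(\lambda)\|\le\sqrt\sigma$. For $\lambda\le\lambda^*$ we use $\|x(\lambda)\|\le\|x^*\|$. For $\lambda\ge\lambda^*$ we use that this derivative is at least $r/\|x^*\|$.

By Lemma 2.1, a Newton step satisfies $|\lambda_{k+1}-r/\sigma_k|\le\|a\|/\sqrt{\sigma_k}$. Together with (8), this gives three facts:

- $\lambda_k\ge-R$ for all $k\ge1$;
- $\lambda_{k+1}\le R$ if $\lambda_k$ is a right point;
- $\lambda_{k+1}\le20R$ if $\sigma_k\ge\mu$.

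Call an index $k\ge1$ *flat* if $\sigma_k<\mu$. At a flat index, (8) gives $\varphi(\lambda_k)\le r/4$, and Lemma 2.1 gives $\varphi(\lambda_k)\ge-R\mu-D\sqrt\mu\ge-r/2$. Thus $\lambda_k$ is a left point and

$$3r/4\le|h_k|\le3r/2. \tag{9}$$

If moreover $\sigma_k>0$, then $\ell_k\ge12R$, so $\lambda_{k+1}$ is a right point larger than $R$.

*Step 2: flat indices are close together.* Let $i$ be the first flat index, and suppose that $j>i$ is also flat. We show that $j\le i+6$.

By Lemma 3.1, $\sigma_i>0$. Hence $\lambda_{i+1}$ is a right point, so $\sigma_j>0$ and $\lambda_{j+1}>R$. All earlier right iterates also exceed $R$, so no two right iterates up to index $j+1$ are consecutive.

All left iterates up to index $j$ have $|h_k|\ge3r/4$. If $\lambda_k$ and $\lambda_{k+1}$ were both left points with $i\le k<j$, then (6) would give $|h_{k+1}|\le q_i\ell_k\le2R\mu=r/8$, a contradiction.

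Thus steps $i,\dots,j$ are all crossings. For $k=i+4,i+6,\dots,j$, Lemma 3.2 gives

$$3r/4\le|h_k|\le(q_{k+1}-q_{k-1})\,\ell_i .$$

The right hand sides sum to at most $q_i\ell_i\le|h_i|\le3r/2$. There are therefore at most two such $k$, and $j\le i+6$.

*Step 3: the rate.* Suppose that $j\ge2$, $k\ge j+4m$, and none of $j-1,\dots,k$ is flat. Step 1 gives $L\ell_j\le21LR=21\chi^2r\le e^{2\tau}r$. Since $L/\mu=16\chi^2$, Lemma 3.3 applies with $T=4\tau$. Using $m\ge20\tau>32$, we get

$$L\ell_k\le re^{2\tau}\Big(\frac{16\tau}{m}\Big)^m\le r\Big(\frac{18\tau}{m}\Big)^m\le\frac r4\Big(\frac{20\tau}{m}\Big)^m. \tag{10}$$

If the first flat index is $i\ge2$, then $L\ell_{i-1}\ge|h_i|\ge3r/4$. This follows from $L\ell_{i-1}\ge|h_{i-1}|$ if $\lambda_{i-1}$ is a left point, and from $L\ell_{i-1}\ge h_{i-1}-h_i$ if it is a right point. Comparing with (10) for $j=2$, we find $i\le4m+2$. By Step 2, no index beyond $4m+8$ is flat.

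We may therefore apply (10) with $j=4m+10$ and any $k\ge9m$. As $|h_k|\le L\ell_k$, this bounds the residual.

Finally, $\varphi\ge r/2$ between $\lambda_k$ and $\lambda^*$, so by (8) its slope there is at least $r^2/(4\|x^*\|^2)$. Inequality (4) now gives $\|x(\lambda_k)-x^*\|\le2\|x^*\|\,|h_k|/r$. □

The dependence on both $\tau$ and $m$ is sharp up to constants, already on the orthant. Given $0<t\le m$, put $\delta=t/m$, $c_i=\delta(1+\delta)^{m-i}$ and $z_i=(\delta/3)^i$. In $\mathbb R^{m+1}$ take $a_0=b_0=r=1$, and $b_i=\sqrt{c_i}$, $a_i=-z_i\sqrt{c_i}$ for $1\le i\le m$. Then

$$\varphi(\lambda)=(1+\lambda)_++\sum_{i=1}^mc_i(\lambda-z_i)_+ .$$

Here $\lambda^*=0$, $\|x^*\|=1$ and $\|a\|^2\le\|b\|^2=(1+\delta)^m$, so $\chi\le2e^t$. If $z_i$ is the largest breakpoint below $\lambda_k$, then

$$\lambda_{k+1}=\frac{\sum_{j\ge i}c_jz_j}{1+\sum_{j\ge i}c_j}\ge\frac{\delta z_i}{1+\delta}>z_{i+1}.$$

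Starting from $\lambda_0=1$, we obtain $h_m\ge\lambda_m>\big(t/(3m)\big)^{m+1}$.

## 4 Newton's method on symmetric cones

A closed convex cone is *symmetric* if it is self-dual for the given inner product and its linear automorphisms act transitively on its interior. Examples are orthants, second order cones, semidefinite cones and their products.

On the semidefinite cone, the eigenvectors of $A+\lambda B$ move with $\lambda$, so there are no fixed coordinates to sort by sign. A theorem of Heinävaara provides a substitute. We use it together with the solution of the Lax conjecture.

**(H)** [9, Theorem 1.4, applied to $t\mapsto t_+^2$] For Hermitian matrices $A,B$ there is a positive measure $\nu$ on $\mathbb R^2$ such that, for all real $y,z$,

$$\operatorname{tr}\,(yA+zB)_+^2=\int(ys+zt)_+^2\,d\nu(s,t).$$

**(L)** [10, 15] Let $\pi(w,y,z)$ be a real homogeneous polynomial of degree $d$ with $\pi(1,0,0)=1$. Suppose that its roots in $w$ are real for all real $y,z$. Then $\pi(w,y,z)=\det(wI-yA-zB)$ for some real symmetric $d\times d$ matrices $A,B$.

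**Theorem 4.1** *If $C$ is a symmetric cone, then $\varphi$ splits for all $a,b$. Hence Algorithm 1 converges from every start whenever (3) is solvable, and the bounds of Theorem 3.5 hold whenever $r>0$ and (1) is feasible.*

*Proof.* By [8, Chapter III], $E$ is an orthogonal sum of simple Euclidean Jordan algebras and $C$ is the product of their cones of squares. On each summand the inner product is a positive multiple of the trace form. The function $\varphi$ is a sum over the summands, and splitting is preserved by sums and positive multiples. So it suffices to treat one algebra with its trace form.

The projection then replaces the eigenvalues $\theta_i$ of an element by their positive parts, so

$$\|x(\lambda)\|^2=\sum_i\theta_i(a+\lambda b)_+^2 .$$

Apply (L) to the characteristic polynomial of $ya+zb$. We obtain real symmetric matrices $A,B$ such that $A+\lambda B$ and $a+\lambda b$ have the same eigenvalues for every $\lambda$. By (H),

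$$\|x(\lambda)\|^2=\int(s+\lambda t)_+^2\,d\nu(s,t).$$

Taking $(y,z)=(\pm1,0)$ and $(0,\pm1)$ in (H) shows that $\nu$ has finite second moments. We may thus differentiate under the integral, and (5) gives

$$\varphi(\lambda)=\int_{t>0}t(s+\lambda t)_+\,d\nu+\int_{t<0}t(s+\lambda t)_+\,d\nu .$$

The first integrand is convex and nondecreasing in $\lambda$. The second is concave and nondecreasing. □

*Remark.* The algorithm never needs $\nu$. On the semidefinite cone, write $A+\lambda B=U\operatorname{diag}(\theta)U'$ and $\tilde B=U'BU$. Let $\tilde B_0$ be the principal block of $\tilde B$ belonging to the zero eigenvalues. The directional derivative of the projection [19] gives

$$\varphi'_\pm(\lambda)=\sum_{|\theta_i|+|\theta_j|>0}\frac{(\theta_i)_++(\theta_j)_+}{|\theta_i|+|\theta_j|}\,\tilde B_{ij}^2+\operatorname{tr}(\pm\tilde B_0)_+^2 .$$

Thus each iteration requires one spectral decomposition, and a second one for $\tilde B_0$ if $A+\lambda B$ is singular.

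## 5 Newton's method on polyhedra

Now let $C$ be a polyhedron, so that $\varphi$ is piecewise linear and (3) is solvable whenever (1) is feasible. A *2-cycle* is a pair of distinct points, at which $\varphi$ is differentiable with positive slope, that Newton's step maps to each other. If $\varphi'(0)$ and $\varphi'(1)$ exist and are positive, and

$$\varphi(1)-\varphi(0)=\varphi'(0)+\varphi'(1), \tag{11}$$

then $\{0,1\}$ is a 2-cycle for $r=\varphi(0)+\varphi'(0)$.

Single bounds do not prevent such cycles once the objective is nonseparable. For the problem

$$\min\ x_1^2+x_1x_2+x_2^2-3x_1-3x_2\quad\text{s.t.}\quad x_2-x_1=0,\quad x\ge0,$$

we have $\varphi(\lambda)=2\lambda$ on $[-1,1]$ and $\varphi(\lambda)=(\lambda\pm3)/2$ for $\pm\lambda\ge1$. Newton's step exchanges $3$ and $-3$. The next lemma identifies the geometric cause.

**Lemma 5.1** *Let $F,G$ be nonparallel edges of $C$ with unit directions $u,u'$. Suppose that for some $v\in F$ and $w\in G$, the vector $d=w-v$ satisfies*

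$$\langle u,d\rangle^2+\langle u',d\rangle^2<\|d\|^2 .$$

*Then some choice of $a,b,r$ has a 2-cycle.*

*Proof.* We may move $v$ and $w$ slightly into the relative interiors of the edges. Let $N_F$ and $N_G$ be the relative interiors of the normal cones at $v$ and $w$. They are open in $u^\perp$ and $u'^\perp$ respectively, so $N_G-N_F$ is a nonempty open cone in $E$. Define

$$\Delta(b)=\langle u,b\rangle^2+\langle u',b\rangle^2-\langle b,d\rangle .$$

This polynomial does not vanish identically on $u^\perp$ or on $u'^\perp$. Its zeros in these two hyperplanes therefore form a set $Z$ of codimension at least two.

Consequently we can choose $y\in N_G-N_F$ with $\langle u,y\rangle\ne0$ such that the ray $d+ty$, $t>0$, misses $Z$. Along this ray, $\Delta$ starts negative and tends to $+\infty$. So the ray contains a point $b$ with $\Delta(b)=0$ and $\langle u,b\rangle\langle u',b\rangle\ne0$.

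Write $b=d+n_G-n_F$ with $n_F\in N_F$ and $n_G\in N_G$, and set $a=v+n_F$. Then $a+b=w+n_G$. Near $a$ and near $a+b$, the map $P_C$ is the projection onto the line containing $F$ and $G$ respectively. Thus

$$\varphi'(0)=\langle u,b\rangle^2,\qquad\varphi'(1)=\langle u',b\rangle^2,\qquad\varphi(1)-\varphi(0)=\langle b,d\rangle,$$

and (11) holds. □

We call a cone *obtuse* if it has the form $S+\operatorname{cone}(e_1,\dots,e_n)$, where $S$ is a subspace and the vectors $e_i\in S^\perp$ are linearly independent with $\langle e_i,e_j\rangle\le0$ for $i\ne j$.

**Lemma 5.2** *If $C$ is an obtuse cone, then $\varphi$ splits and has at most $2n+1$ linear pieces.*

*Proof.* The subspace $S$ contributes a nondecreasing affine term to $\varphi$, and the components of $a,b$ orthogonal to $C$ contribute nothing. So we may assume that $e_1,\dots,e_n$ is a basis of $E$.

Let $\Pi_I$ be the projection onto the span of $\{e_i:i\in I\}$, and put $e_i^I=e_i-\Pi_Ie_i$ for $i\notin I$. We write $I+j$ for $I\cup\{j\}$. From the recursion

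$$e_i^{I+j}=e_i^I-\frac{\langle e_i^I,e_j^I\rangle}{\|e_j^I\|^2}\,e_j^I,$$

induction on $|I|$ gives

$$e_i^I\in C,\qquad\langle e_i^I,e_j^I\rangle\le0\quad(i\ne j). \tag{12}$$

For $i\in I$, let $\xi_i(I)$ be the coefficient of $e_i$ in $\Pi_Ib$. Then, for $i\notin I$,

$$\Pi_{I+i}b-\Pi_Ib=\xi_i(I+i)\,e_i^I. \tag{13}$$

By Moreau's decomposition, $a+\lambda b=\sum x_ie_i-\sum w_ie_i^*$, where $(e_i^*)$ is the dual basis, $x_i,w_i\ge0$ and $x_iw_i=0$. The $x_i$ are the coordinates of $x(\lambda)$. Assume first that $a$ is generic. Then $x_i=w_i=0$ occurs for only finitely many $\lambda$, and never for two indices at once, because such double degeneracies lie in finitely many subspaces of codimension two.

As $\lambda$ increases, the support of $x(\lambda)$ thus runs through a sequence $I_0,\dots,I_N$ that changes by one index at a time. While the support is $I$, we have $x'(\lambda)=\Pi_Ib$ and $\varphi'(\lambda)=\|\Pi_Ib\|^2$. The sequence is *admissible*, in the following sense:

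- each entry $I\to I+i$ has $\xi_i(I+i)>0$;
- each exit $I+i\to I$ has $\xi_i(I+i)<0$.

By (12) and (13), every jump of $x'(\lambda)$ belongs to $C$. Hence each coordinate $x_i(\lambda)$ is convex.

Define the *gain* of an admissible sequence as the sum of the increases of $\|\Pi_Ib\|^2$ over its entries. We claim that the gain is at most $\|\Pi_{I_N}b\|^2$.

Suppose that an entry is immediately followed by an exit. By admissibility they involve different indices, so they have the form $I+j\to I+i+j\to I+i$. Let $u,v$ be the unit vectors along $e_i^I,e_j^I$, and put $c=\langle u,v\rangle\le0$. Admissibility gives

$$\Pi_{I+i+j}b-\Pi_Ib=\xi u+\eta v\quad\text{with }\xi>0>\eta .$$

Therefore $\langle b,u\rangle=\xi+c\eta\ge\xi>0$ and $\langle b,v\rangle=\eta+c\xi<0$. This shows that the exchanged order $I+j\to I\to I+i$ is also admissible. Its entry contributes $(\xi+c\eta)^2\ge\xi^2$ to the gain, whereas the original entry contributed $\xi^2(1-c^2)$.

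After finitely many exchanges, all exits precede all entries, and the gain has not decreased. The contributions of the entries now telescope to at most $\|\Pi_{I_N}b\|^2$, which proves the claim.

Let $p(\lambda)$ be the sum of the upward jumps of $\varphi'$ to the left of $\lambda$, and put $q=\varphi'-p$. Then $p$ is nonnegative and nondecreasing, and $q$ is nonincreasing. By the claim, the final value of $q$ is nonnegative. Integrating $p$ and $q$ gives a splitting.

For arbitrary $a$, approximate by generic vectors. The convex and concave parts are $L$-Lipschitz, so after normalizing $f(0)=0$ they converge along a subsequence. Thus both the splitting and the convexity of the coordinates pass to the limit.

Finally, the zero set of each nonnegative convex function $x_i(\lambda)$ is an interval. The support therefore changes at no more than $2n$ points, and $\varphi$ is linear between them. □

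**Theorem 5.3** *Let $C$ be a polyhedron that has dimension at least three or is a translate of a cone. The following are equivalent.*

1. *No choice of $a,b,r$ has a 2-cycle.*
2. *$C$ is a translate of an obtuse cone.*
3. *$\varphi$ splits for all $a,b$.*

*In this case, after translating $C$ to a cone, Algorithm 1 solves every feasible instance in at most $2n+1$ steps, and the bounds of Theorem 3.5 hold if $r>0$.*

*Proof.* A translation only changes $a$ and adds a constant to $\varphi$, so Lemma 5.2 shows that 2 implies 3. A 2-cycle gives equality in (7), whose proof used only the splitting. So 3 implies 1.

Assume 1. Write $C=S+C_0$, where $S$ is the lineality space and $C_0=C\cap S^\perp$ is pointed. Taking $a,b\in S^\perp$ shows that $C_0$ has no 2-cycle either.

Let $u,u'$ be the unit directions of two edges leaving a vertex of $C_0$, and put $c=\langle u,u'\rangle$. If $c>0$, then Lemma 5.1 applies with $d$ a small multiple of $u'-u$, because $2(1-c)^2<2(1-c)$. Hence $c\le0$.

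It follows that the edge directions at each vertex are linearly independent. Indeed, a dependence would equate nonnegative combinations of two disjoint sets of them. The common value $z$ would satisfy $\|z\|^2\le0$, which contradicts pointedness of the tangent cone.

It remains to show that $C_0$ has only one vertex. This is clear if $C$ is a translate of a cone. Otherwise $\dim C\ge3$, and we suppose that $v\ne w$ are adjacent vertices of $C_0$.

*Case $S\neq\{0\}$.* Choose $y,z\in S^\perp$ near which $P_{C_0}$ is constantly equal to $v$ and $w$ respectively. Then $\langle z-y,w-v\rangle\ge\|w-v\|^2>0$, so there is a nonzero $s\in S$ with $\|s\|^2=\langle z-y,w-v\rangle$. For $a=y$ and $b=z-y+s$ we get

$$\varphi'(0)=\varphi'(1)=\|s\|^2,\qquad\varphi(1)-\varphi(0)=2\|s\|^2 .$$

This is (11), a contradiction.

*Case $S=\{0\}$.* Put $d=w-v$. Since $\dim C\ge3$, two further edges leave $v$, with unit directions $u_1,u_2$. Let $c_i=\langle u_i,d\rangle/\|d\|$ and $c=\langle u_1,u_2\rangle$. These three numbers are nonpositive, and the Gram determinant $1-c_1^2-c_2^2-c^2+2cc_1c_2$ is positive. Hence

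$$\langle u_1,d\rangle^2+\langle u_2,d\rangle^2<\|d\|^2 .$$

The same holds for two further unit edge directions $u_1',u_2'$ at $w$. Each pair is linearly independent, so we can number them so that $u_i$ is not parallel to $u_i'$ for $i=1,2$. Adding the two inequalities, we find that $\langle u_i,d\rangle^2+\langle u_i',d\rangle^2<\|d\|^2$ for some $i$. Lemma 5.1 then gives a 2-cycle, again a contradiction. Thus 1 implies 2.

For the step count, note that $\lambda_{k+1}$ is determined by the linear piece used at $\lambda_k$. The iterates are distinct by Lemma 3.1, so no piece is used twice. By Lemma 5.2 there are at most $2n+1$ pieces. □

**Corollary 5.4** *Let $M$ be a symmetric positive definite $n\times n$ matrix. The dual Newton method solves*

$$\min\ \tfrac12x'Mx-a'x\quad\text{s.t.}\quad b'x=r,\quad x\ge0$$

*for all feasible data and all starting points if and only if $M_{ij}\le0$ for all $i\ne j$. It then takes at most $2n+1$ steps.*

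*Proof.* Apply Theorem 5.3 to the orthant with the inner product $x'My$ and the data $M^{-1}a$, $M^{-1}b$. □

*Remark.* Some restriction on the dimension is needed in Theorem 5.3. On a segment, $\varphi$ has at most one piece of positive slope, so there is no 2-cycle.

*Remark.* Self-duality alone does not explain Theorem 4.1. A self-dual polyhedral cone is obtuse only if it is an orthant, so every other self-dual polyhedral cone admits a 2-cycle.

## 6 Related work

The closest work is [3], which proves termination in $n+1$ steps for single bounds and a diagonal Hessian. Inequality (7) is the mechanism of that proof, written for a general splitting. For more general sets, Newton methods for projection are usually made globally convergent by a line search [7, 17]. Recent work on hyperplane sections of polyhedra uses a safeguarded secant method [22].

The qualitative scalar theory is older. Kahan [13] related the convergence of Newton's method to the absence of period two. Thorlund-Petersen [20] characterized the increasing functions for which it converges for every start and every feasible right hand side. He showed that they include the sums of increasing convex and increasing concave functions. Theorem 3.4 is a version of this fact with one-sided derivatives. What we add is the identification of sets whose dual functions have this form, and the rate.

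Iteration bounds that trade a decrease of the residual against a change of slope go back to Radzik [18], with refinements in [5, 21]. See also [23] on optimal root finding for monotone concave functions. These analyses concern functions that are convex or concave, for which the ordinary Newton iterates are monotone after one step. Our estimate for noncrossing steps in Lemma 3.3 is of this type. Lemma 3.2 extends it to iterates that change sides arbitrarily often.

The representation (H) is due to Heinävaara [9], who used it to prove Hanner's inequality for Schatten norms and to reprove Stahl's theorem. The convexity of $\varphi$ for a positive semidefinite matrix $B$ is contained in his results. We know of no earlier application of (H) to Newton's method.

Obtuse cones also have a history in complementarity theory. In the simplicial case they are dual to the isotone projection cones of Isac and Németh [12]. The convexity of the coordinates in Lemma 5.2 reflects the least element theory of Cottle and Veinott [4]. Without the equality constraint, the primal-dual active set method converges globally for M-matrices [11]. That is a different iteration, and its proof rests on monotonicity of the iterates, which fails here. Finally, Ben Gharbia and Gilbert [1] characterized P-matrices by the absence of 2-cycles in the Newton-min algorithm. Theorem 5.3 is a result of the same kind for the scalar dual method.
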